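\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\mo}{mo}

\title{State Dependent Utility without Homogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Londo\~no's consumption and investment problem, in which utility is derived from cash flows deflated by the state price density from the date of planning. For homogeneous preferences he showed that the optimal plans made at different dates form a consistent flow. We prove, in an arbitrary It\^o market with hedgeable income, that homogeneity is also necessary for this, unless the state price density is constant on an initial interval. Our main result is that without homogeneity there is still a smooth consistent strategy which is a subgame perfect equilibrium. It holds on every finite horizon, for smooth utilities whose relative risk aversion is bounded above and away from zero and has bounded derivatives in logarithmic scale. For this result the interest rate and the norm of the market price of risk are smooth and deterministic, and the latter is positive. The proof rests on a H\"older estimate for a nonlinear system of Fokker--Planck equations.
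\end{abstract}

\section{Introduction}

The continuous time theory of consumption and investment goes back to \citet{Merton}, and its martingale form to \citet{CH} and \citet{KLS}. \citet{L09} proposed a state dependent version. An agent who plans at time $s$ applies the utility functions to $H(s,t)c(t)$ and $H(s,T)X(T)$, where $c$ is consumption, $X$ is wealth and $H(s,\cdot)$ is the state price density started at $s$. He asked for solutions that are \emph{consistent}: two agents with the same preferences and the same current wealth should act alike, whenever they entered the market. His main theorem \cite[Theorem 2 and Remark 2]{L09} gives an explicit consistent family of optimal plans, provided that the preferences are \emph{homogeneous}.

The theorem has since been extended to incomplete markets \cite{L13}, to life insurance \cite{GL} and to populations of agents \cite{L20,L26}. The latest of these papers works with isoelastic utilities, and names homogeneous preferences as a wider class to which most of its results extend. We know of no treatment of consistency outside that class. The class is narrow. It excludes two different power utilities for consumption and bequest, and it excludes a power utility whose exponent changes with age.

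When plans made at different dates conflict, the standard solution concept is the subgame perfect equilibrium of \citet{Strotz}. For its continuous time form see \citet{EP}, \citet{Yong} and \citet{BKM}. Existence is delicate when the control acts on the volatility. For criteria that depend on the initial \emph{time}, \citet{LMW} prove global well-posedness of the equilibrium equation in a class of bounded solutions, and \citet{Mbodji} treats Merton's problem with general utility and nonexponential discounting. Londo\~no's criterion depends on the initial \emph{state}, since $H(s,t)=H(0,t)/H(0,s)$. For such criteria the general theory of \citet{LP} gives solutions for short times, and global solutions conditionally on an a priori estimate.

In this paper we determine what happens to Londo\~no's theorem when homogeneity is dropped. Income is assumed hedgeable throughout. Theorem~\ref{t:optimal} holds in any It\^o market and for arbitrary preferences. It shows that the optimal plans are consistent \emph{if and only if} the preferences are homogeneous from the first time at which $H$ can move. Theorem~\ref{t:main}, the main result, shows that a consistent \emph{equilibrium} exists without homogeneity. It is a smooth feedback rule, and its consumption is within a constant factor of Londo\~no's formula. Here we need Condition~\ref{c:reg}: the interest rate and the norm of the market price of risk are smooth and deterministic, the latter is positive, and the utilities are smooth with two-sided bounds on relative risk aversion and bounds on its derivatives. There is no smallness assumption on the horizon, on the range of risk aversion or on the distance from homogeneity. We do not prove that the equilibrium is unique.

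The difficulty can be described as follows. As in \cite{Mbodji}, we use the logarithm of marginal utility as the state variable. Under nonexponential discounting only the drift of this variable is unknown, and it involves a weighted average of discount rates. In our problem its \emph{volatility} is unknown as well. It is proportional to a weighted average of future risk aversions, which is the ratio of two solutions of Fokker--Planck equations driven by that same volatility. We must show that the ratio is H\"older continuous, knowing only that it is bounded. We borrow the comparison of adjoint solutions from \citet{Bauman} and \citet{Esc}, and the choice of an extremal scale from \citet{FS} and \citet{SY}. These linear arguments do not finish the proof, because consumption adds a source term that could dominate at small scales. We exclude this by using the nonlinearity. Where the source dominates, the volatility is nearly constant, and where the volatility is nearly constant, the source loses its weight.

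The paper is organized as follows. Section~\ref{s:model} describes the model. Section~\ref{s:holder} proves the H\"older estimate. Section~\ref{s:mart} uses it to construct the marginal utility and wealth processes. Section~\ref{s:opt} contains the results on consumption and investment.

\section{The model}\label{s:model}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. There is a bond with interest rate $r$, and there are $n$ stocks with volatility matrix $\sigma$ and excess returns $\sigma\theta$. The market price of risk $\theta$ takes values in the range of the transpose $\sigma'$. These processes are progressively measurable, and $\int_0^T(|r|+|\theta|^2)\,dt<\infty$ a.s. The market need not be complete. Put $\lambda=|\theta|^2/2$ and
\[
H(s,t)=\exp\Big(-\int_s^t\theta'\,dW-\int_s^t(r+\lambda)\,du\Big).
\]

As in \cite[Section 4]{L09}, the endowment can be hedged and the agent may borrow up to its current value. We let $X$ denote financial wealth plus that value, so that the constraint reads $X\ge0$ and $X(T)$ is the terminal financial wealth. If $\pi$ is the stock portfolio plus the portfolio that replicates the endowment, and $p=\sigma'\pi$, then
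\begin{equation}\label{e:wealth}
dX=(rX-c)\,dt+p'(dW+\theta\,dt),\qquad X(s)=x>0 .
\end{equation}
By It\^o's rule,
\begin{equation}\label{e:budget}
H(s,t)X(t)+\int_s^tH(s,u)c(u)\,du=x+\int_s^tH(s,u)(p-X\theta)'\,dW .
\end{equation}

\begin{definition}
A \emph{strategy} from $(s,x)$ is a progressively measurable pair $(c,p)$ with $c\ge0$, $p$ in the range of $\sigma'$, $\int_s^T(c+|p|^2)\,dt<\infty$ and $X\ge0$. A family of strategies with positive wealth processes $X(s,\cdot,x)$ is \emph{consistent} if
\begin{equation}\label{e:flow}
X(s,u,x)=X(t,u,X(s,t,x))\quad\text{a.s., for all }s\le t\le u,\ x>0 .
\end{equation}
A \emph{feedback rule} is a pair $(\hat c,\hat p)$ of continuous real functions on $[0,T)\times(0,\infty)$, locally Lipschitz in $x$, such that $c=\hat c(t,X)$, $p=\hat p(t,X)\theta$ defines a strategy with positive wealth from every $(s,x)$.
\end{definition}

Of the requirements on consistent processes in \cite{L09} we have kept only the flow identity \eqref{e:flow}. By pathwise uniqueness, every feedback rule is consistent.

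\begin{definition}
A \emph{utility function} is a strictly increasing, strictly concave $C^1$ function $U$ on $(0,\infty)$ with $U'(0+)=\infty$ and $U'(\infty)=0$. We set $U(0)=U(0+)$. A \emph{state preference structure} is a pair $(U_1,U_2)$, where $U_1$ is continuous on $[0,T]\times(0,\infty)$ and $U_1(t,\cdot)$, $U_2$ are utility functions.
\end{definition}

Let $I_1(t,\cdot)$ and $I_2$ be the inverses of the marginal utilities $U_1'(t,\cdot)$ and $U_2'$. Put
\[
\cX(t,z)=I_2(z)+\int_t^TI_1(u,z)\,du ,
\]
and let $\cY(t,\cdot)$ be the inverse of $\cX(t,\cdot)$. For each of our utility functions,
\begin{equation}\label{e:dual}
U(x)\le U(I(z))+z(x-I(z)),\quad\text{with equality only at }x=I(z).
\end{equation}

\begin{condition}[Homogeneity]\label{c:hom}
For each $t\in[0,T]$ there is $h(t)>0$ with $I_1(t,\cdot)=h(t)I_2$.
\end{condition}

In \cite[Condition 1]{L09} the requirement is that all the maps $\cX(s,\cY(t,\cdot))$ and $I_1(t,\cY(t,\cdot))$ be linear. Condition~\ref{c:hom} clearly implies this, and the converse follows on taking $s=T$. Thus homogeneity says that $U_1(t,x)=h(t)U_2(x/h(t))$ up to an additive function of $t$, which is Example~3 of \cite{L09}. In the main theorem we replace it by the following condition.

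\begin{condition}[Regularity]\label{c:reg}
The processes $r$ and $\lambda$ are deterministic and $C^\infty$ on $[0,T]$, and $\lambda>0$. The functions $U_1,U_2$ are $C^\infty$. There are positive constants $\gamma_-,\gamma_+,C_k$ such that, for $U=U_2$ and for every $U=U_1(t,\cdot)$,
\[
\gamma_-\le-\frac{xU''(x)}{U'(x)}\le\gamma_+,\qquad |(x\partial_x)^kU'(x)|\le C_kU'(x)\qquad(x>0,\ k\ge1).
\]
\end{condition}

The matrix $\sigma$ and the direction of $\theta$ may still be random.

\begin{example}\label{ex}
The assumptions on the utilities hold for all finite sums
\[
U_1'(t,x)=\sum_ih_i(t)x^{-\gamma_i(t)},\qquad U_2'(x)=\sum_jk_jx^{-\delta_j},
\]
with smooth positive $h_i,\gamma_i$ and positive constants $k_j,\delta_j$. When each sum has one term, Condition~\ref{c:hom} holds only if $\gamma_1(t)=\delta_1$ for all $t$.
\end{example}

\section{A H\"older estimate}\label{s:holder}

This section is purely analytic, and its letters have no financial meaning. Write $B_r=(-r,r)$ and $Q_r=(-r^2,0]\times B_r$, and let
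\[
\cA v=av_{yy}-bv_y+gv,\qquad \cA^*w=(aw)_{yy}+(bw)_y+gw .
\]
We consider smooth functions on $\overline{Q_1}$ such that $\rho>0$,
\begin{equation}\label{e:sys}
\rho_t=\cA^*\rho+S,\qquad (q\rho)_t=\cA^*(q\rho)+E_y+F,
\end{equation}
and, for some $\Lambda\ge1$,
\begin{equation}\label{e:bounds}
\begin{gathered}
\Lambda^{-1}\le a,S\le\Lambda,\qquad |b|,|g|,|q|\le\Lambda,\qquad \sup_t\int_{B_1}\rho(t,y)\,dy\le\Lambda,\\
|E|\le\Lambda\rho,\qquad |F|\le\Lambda(\rho+|y|+|t|).
\end{gathered}
\end{equation}
Put $\rho(Q)=\iint_Q\rho$ and $\langle u\rangle_Q=\rho(Q)^{-1}\iint_Qu\rho$. Define the weighted mean oscillations
\[
\mo(u,r)=\min_{k\in\R}\langle|u-k|\rangle_{Q_r},\qquad \omega(r)=\mo(q,r).
\]
The dependence of $a$ on $q$ enters only through the hypothesis
\begin{equation}\label{e:coupling}
\mo(a,r)\le\Lambda(\omega(3r)+r)\qquad(\varepsilon\le r\le1/3).
\end{equation}
In this section the positive constants $c,C$ depend only on $\Lambda$.

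\begin{proposition}\label{p:holder}
There are $\alpha,\varepsilon_0\in(0,1)$, depending only on $\Lambda$, with the following property. If \eqref{e:sys}--\eqref{e:coupling} hold with $0<\varepsilon\le\varepsilon_0$, then for $\varepsilon\le r\le1$ and $0<\kappa\le1$,
\[
\omega(r)\le Cr^\alpha,\qquad \int_{B_r}\rho(0,y)\,dy\ge c(\kappa,\Lambda)\,r^{1+\kappa}.
\]
\end{proposition}

We use two classical facts about solutions of $v_t+\cA v=0$. In both, $r\le1$, and no modulus of continuity of the coefficients is involved.

\emph{Harnack's inequality} \cite{KS}. If $v\ge0$ in $[t,t+4r^2]\times(y+B_{2r})$, then its supremum on $[t+2r^2,t+3r^2]\times(y+B_r)$ is at most $C$ times its infimum on $[t,t+r^2]\times(y+B_r)$.

\emph{The gradient estimate in one space variable} \cite{Kruzhkov}. We have $|v_y(t,y)|\le Cr^{-1}\sup|v|$, the supremum being over $[t,t+r^2]\times(y+B_r)$. (Testing the localized equation with the second derivative bounds $v_y$ in $L^2$. Since $v_y$ solves an equation in divergence form, Moser's estimate then bounds it pointwise.)

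Here is a first consequence. Let $K\ge1$ and $r^2/K\le t'-t\le Kr^2$. If $w\ge0$ solves $w_t=\cA^*w+S$ in $[t,t']\times B_{2Kr}\subset\overline{Q_1}$, then
\begin{equation}\label{e:spread}
\int_{B_{r/2}}w(t')\ge c_K\Big(\int_{B_{Kr}}w(t)+r^3\Big).
\end{equation}
Indeed, let $v$ solve $v_t+\cA v=0$ with zero lateral values and with a standard bump of height one, supported in $B_{r/2}$, as its value at $t'$. By comparison, $v\ge1/2$ on a cylinder of radius $cr$ below $(t',0)$. By Harnack's inequality, $v(t,\cdot)\ge c_K$ on $B_{Kr}$. Finally $\frac{d}{ds}\int vw\ge\int vS$, because the boundary terms are nonnegative.

Fix a smooth cutoff $0\le\zeta(y)\le1$, equal to $1$ on $B_{1/2}$ and supported in $B_{3/4}$. Define
\[
m(t,r)=\int_{B_r}\rho(t),\qquad \tilde m(t,r)=\int_{B_1}\rho(t,y)e^{-|y|/r}dy,\qquad M(r)=\max_{-4r^2\le t\le0}\tilde m(t,r).
\]

\begin{lemma}\label{l:doubling}
There are $r_0\le1/4$ and $N$, depending only on $\Lambda$, such that for $r\le r_0$, $-r^2\le t\le0$ and $0<\delta\le1$,
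\[
cr^3\le M(r)\le Cm(t,r/2),\qquad M(\delta r)\ge c\delta^NM(r).
\]
In particular $\rho(Q_r)$ is comparable to $r^2M(r)$.
\end{lemma}

\begin{proof}
The bound $M(r)\ge cr^3$ follows from \eqref{e:spread}. For $v=\zeta/\cosh(y/R)$ we have $\cA v\le CR^{-2}v+CR^{-1}e^{-1/(2R)}$, so that $\frac{d}{dt}\int v\rho\le CR^{-2}\int v\rho+CR$. Gronwall's lemma gives
\begin{equation}\label{e:gronwall}
M(R)\le C_1\big(\tilde m(-4R^2,R)+R^3\big).
\end{equation}
Choose $N$ with $2^{-N}\le c_3$, where $c_3$ is the constant in \eqref{e:spread} for $K=3$. Then choose $K\ge8$ with $C_12^Ne^{-K/2}\le1/2$. Take $r_0$ so small that all the cylinders used below lie in $\overline{Q_1}$.

Let $R$ maximize $R^{-N}M(R)$ on $[r,r_0]$. If $2R\le r_0$, then
\[
\tilde m(-4R^2,R)\le m(-4R^2,KR)+e^{-K/2}M(2R)\le m(-4R^2,KR)+\frac{M(R)}{2C_1}.
\]
If $2R>r_0$, then $M(R)\le\Lambda\le CR^3$. Also $R^3\le Cm(-4R^2,KR)$ by \eqref{e:spread}. With \eqref{e:gronwall} we get $M(R)\le Cm(-4R^2,KR)$ in both cases.

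Put $R_i=2^ir$ and $t_i=t+r^2-R_i^2$, and take $n$ with $R_n\le R<2R_n$. Since $t_i-t_{i+1}=3R_i^2$, \eqref{e:spread} gives $m(t_i,R_i/2)\ge2^{-N}m(t_{i+1},R_{i+1}/2)$ for $i<n$. Since $2R^2\le t_n+4R^2\le4R^2$, it also gives $m(t_n,R_n/2)\ge c_{2K}m(-4R^2,KR)$. Hence
\[
m(t,r/2)\ge c(r/R)^NM(R)\ge cM(r).
\]
In particular $M(r/2)\ge cM(r)$. Iterating, and enlarging $N$, we get the last inequality.
\end{proof}

\begin{lemma}\label{l:ratio}
Let $r\le r_0$. Suppose that $0\le h\le\rho$, $h_t=\cA^*h$, $w\ge0$ and $w_t\ge\cA^*w$ on $\overline{Q_r}$. Then
\[
w\ge\frac{c\,h}{M(r)}\int_{B_{r/2}}w(-r^2)\qquad\text{on }Q_{r/8}.
\]
\end{lemma}

\begin{proof}
Fix $P\in Q_{r/8}$. Let $v$ be the Dirichlet Green function of $\partial_t+\cA$ on $B_r$ with pole $P$. Extend it by zero to later times, continuing the coefficients smoothly past $t=0$. It is a nonnegative solution away from $P$. With $k=\inf_{B_{r/2}}v(-r^2,\cdot)$, Green's formula gives
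\[
w(P)\ge k\int_{B_{r/2}}w(-r^2).
\]
Harnack chains that avoid $P$, together with the gradient estimate, give $v+r|v_y|\le Ck$ on $Q_{r/2}\setminus Q_{r/4}$. Let $\eta$ be a standard cutoff, equal to $1$ on $Q_{r/4}$ and to $0$ near the parabolic boundary of $Q_{r/2}$. Integrating $\frac{d}{dt}\int\eta vh$ up to the time of $P$, we obtain
\[
h(P)=\iint_{Q_{r/2}}h\big[v(\eta_t+a\eta_{yy}-b\eta_y)+2a\eta_yv_y\big]\le CkM(r).\qedhere
\]
\end{proof}

The quantity $\sigma(r)=r^3/M(r)$ measures the share of the mass at scale $r$ that the source creates at that scale. By Lemma~\ref{l:doubling} it is bounded. The next lemma says that $q$ is nearly constant both when this share is small and when it stays large over many scales.

\begin{lemma}\label{l:three}
There is $\alpha_0=\alpha_0(\Lambda)>0$ such that, for $R\le r_0$, $0<\delta\le1$ and integers $k\ge1$,
\begin{align}
\omega(\delta R)&\le C\delta^{\alpha_0}+C\delta^{-N}(R+\sigma(R)),\label{e:I}\\
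\omega(16^{-k}R)&\le C\Big(\sum_{j=0}^{k-1}\sigma(16^{-j}R)\Big)^{-1}+C16^{Nk}R.\label{e:II}
\end{align}
If \eqref{e:coupling} holds, $R\ge3\varepsilon$ and $\delta\le1/6$, then also
\begin{equation}\label{e:III}
M(\delta R)\ge\big(c\delta-C\delta^{-2}(\omega(R)+R)\big)M(R).
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ and $u$ solve $w_t=\cA^*w$ in $(-R^2,0]\times B_1$, with zero lateral values and with initial values $\zeta\rho$ and $\zeta q\rho$. By the maximum principle, $0<h\le\rho$ and $|u|\le\Lambda h$. We claim that, for $-R^2\le t\le0$,
\begin{equation}\label{e:L1}
\int_{B_R}|q\rho-u|(t)\le CRM(R),\qquad \int_{B_R}(\rho-h)(t)\le C(R+\sigma(R))M(R).
\end{equation}
Let $v$ solve $v_s+\cA v=0$ for $s<t$, with zero values on $\partial B_1$ and a terminal value in $C_c^\infty(B_R)$ bounded by $1$. Comparison with $Ce^{C(t-s)/R^2}/\cosh(y/R)$, and then the gradient estimate, give
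\[
|v|+(t-s)^{1/2}|v_y|\le Ce^{-|y|/R}\qquad\text{on }[-R^2,t)\times B_{3/4}.
\]
Moreover,
\[
\frac{d}{ds}\int v(\zeta q\rho-u)=\int\Big[q\rho\big(\cA(\zeta v)-\zeta\cA v\big)-E(\zeta v)_y+F\zeta v\Big].
\]
The right side is at most $C(t-s)^{-1/2}M(R)+CR^2$ in absolute value. Integration, with $R^3\le CM(R)$, gives the first bound in \eqref{e:L1}. The second is proved in the same way, the source contributing $\iint S|v|\le CR^3=C\sigma(R)M(R)$.

\emph{Proof of \eqref{e:I}.} Since $\omega\le\Lambda$, we may assume that $\delta^{-N}(R+\sigma(R))$ is below a small constant. Then \eqref{e:L1} and Lemma~\ref{l:doubling} give $\int_{B_{r/2}}h(-r^2)\ge cM(r)$ for $\delta R\le r\le R$. Let $k_-$ and $k_+$ be the infimum and supremum of $u/h$ on $Q_r$. The nonnegative solutions $u-k_-h$ and $k_+h-u$ add up to $(k_+-k_-)h$. So one of them has integral at least $c(k_+-k_-)M(r)$ over $\{-r^2\}\times B_{r/2}$. By Lemma~\ref{l:ratio}, the oscillation of $u/h$ on $Q_{r/8}$ is at most $(1-c)(k_+-k_-)$. Iteration yields a constant $k_0$, with $|k_0|\le\Lambda$, such that $|u-k_0h|\le C\delta^{\alpha_0}h$ on $Q_{\delta R}$. On this cylinder
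\[
|q-k_0|\rho\le|q\rho-u|+C\delta^{\alpha_0}\rho+\Lambda(\rho-h).
\]
Integrate, and use \eqref{e:L1} and $\rho(Q_{\delta R})\ge c(\delta R)^2\delta^NM(R)$.

\emph{Proof of \eqref{e:II}.} Put $R_j=16^{-j}R$ and $A_j=\inf_{Q_{R_j}}\rho/h$. The function $w=\rho-A_jh$ is nonnegative on $Q_{R_j}$ and solves $w_t=\cA^*w+S$. By \eqref{e:spread}, its integral over $\{-R_j^2/4\}\times B_{R_j/4}$ is at least $cR_j^3$. Lemma~\ref{l:ratio} with $r=R_j/2$ gives $A_{j+1}\ge A_j+c\sigma(R_j)$. On $Q_{R_k}$ we have $|q|\rho\le|q\rho-u|+\Lambda\rho/A_k$, and we integrate as before.

\emph{Proof of \eqref{e:III}.} Put $r=R/3$, and let $\bar a\in[\Lambda^{-1},\Lambda]$ attain $\mo(a,r)$. Let $v$ solve $v_t+\bar av_{yy}=0$ in $Q_r$, with zero lateral values and with a standard bump of height one on $B_{\delta R}$ as its terminal value. Then $|\partial_y^jv|\le C(\delta R)^{-j}$ for $j\le2$, and $v(-r^2,\cdot)\ge c\delta$ on $B_{r/2}$. Test the equation of $\rho$ with $v$. The source and boundary terms are nonnegative, so
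\[
m(0,\delta R)\ge c\delta\,m(-r^2,r/2)-\iint_{Q_r}\rho\,\big(|a-\bar a||v_{yy}|+\Lambda|v_y|+\Lambda v\big).
\]
Now apply \eqref{e:coupling} and Lemma~\ref{l:doubling}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:holder}]
By \eqref{e:III}, for each $\kappa\in(0,1]$ there are $\delta_\kappa\in(0,1/6]$ and $\eta_\kappa\in(0,r_0]$ such that
\begin{equation}\label{e:gain}
M(\delta_\kappa R)\ge\delta_\kappa^{1+\kappa}M(R)\quad\text{if }3\varepsilon\le R\le\eta_\kappa\text{ and }\omega(R)\le\eta_\kappa .
\end{equation}
Write $\delta=\delta_1$ and $\eta=\eta_1$. For $\kappa=1$ the conclusion of \eqref{e:gain} reads $\sigma(\delta R)\le\delta\sigma(R)$. All the choices in the next two paragraphs depend only on $\Lambda$.

We first show that once $\sigma$ is small, it decays. By \eqref{e:I} there are an integer $n$ and positive numbers $\sigma_0$ and $r_1\le\eta$ such that $R\le r_1$ and $\sigma(R)\le\sigma_0$ imply $\omega(\delta^nR)\le\eta$. By Lemma~\ref{l:doubling} there is $\sigma_1>0$ such that $\sigma(R)\le\sigma_1$ implies $\sigma(\delta^iR)\le\sigma_0$ for $0\le i\le n$. Suppose that $\sigma(R_*)\le\sigma_1$ for some $R_*\le r_1$. Then
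\begin{equation}\label{e:decay}
\sigma(\delta^{n+i}R_*)\le\delta^i\sigma_0\qquad\text{as long as }\delta^{n+i}R_*\ge3\varepsilon .
\end{equation}
Indeed, if this holds up to $i$, then $\sigma(\delta^iR_*)\le\sigma_0$. Hence $\omega(\delta^{n+i}R_*)\le\eta$, and \eqref{e:gain} gives the next step.

Next we find such an $R_*$ that is bounded below. With $C$ as in \eqref{e:II}, choose $k$ with $C/(k\sigma_1)\le\eta/2$. Choose $r_2\le16^{-k}r_1$ with $C16^{(N+1)k}r_2\le\eta/2$, and $j$ with $\delta^j\sigma(r_2)\le\sigma_1$, using the bound on $\sigma$. Put $\varepsilon_0=\delta^jr_2/3$. Suppose that $\sigma>\sigma_1$ throughout $[\delta^jr_2,r_1]$. Then \eqref{e:II} gives $\omega\le\eta$ on $[\delta^jr_2,r_2]$, and \eqref{e:gain} gives $\sigma(\delta^jr_2)\le\delta^j\sigma(r_2)\le\sigma_1$. This is a contradiction.

So \eqref{e:decay} holds with some $R_*\ge3\varepsilon_0$. By Lemma~\ref{l:doubling}, $\sigma(R)\le CR$ for $\varepsilon\le R\le r_0$. Using \eqref{e:I} with $R^{1/(2N)}$ in place of $\delta$, we get
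\[
\omega(R^{1+1/(2N)})\le CR^{\alpha_0/(2N)}+CR^{1/2},
\]
which proves the first assertion. Consequently \eqref{e:gain} applies, for any $\kappa$, at every scale between $3\varepsilon$ and a constant depending on $\kappa$ and $\Lambda$. Iterating it and using Lemma~\ref{l:doubling} gives the second assertion.
\end{proof}

\section{A martingale approach}\label{s:mart}

In this section Condition~\ref{c:reg} is in force. The variable $y$ will be minus the logarithm of marginal utility. Put
\[
D_1(t,y)=I_1(t,e^{-y}),\qquad D_2(y)=I_2(e^{-y}).
\]
Then $1/\gamma_+\le\partial_y\log D_i\le1/\gamma_-$, and the higher $y$-derivatives of $\log D_i$ are bounded.

Let $\Gamma$ and $\beta$ be smooth bounded functions on $[0,T)\times\R$ with $\gamma_-\le\Gamma\le\gamma_+$. Set
\[
a=\lambda\Gamma^2,\qquad \cL u=u_t+(au_y)_y+\beta u_y ,
\]
and consider
\begin{equation}\label{e:Y}
dY=(a_y+\beta+2\lambda\Gamma)(t,Y)\,dt+\Gamma(t,Y)\,\theta'dW,\qquad Y(s)=y .
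\end{equation}
The martingale $\int\theta'dW$ has deterministic quadratic variation, so $(Y,H)$ is a Markov process. The generator of $Y$ is in divergence form with bounded drift. The Gaussian upper bound for its transition density \cite{Aronson} and the strong Markov property give
\begin{equation}\label{e:tail}
\mathbf P\Big(\sup_{s\le u<t}|Y(u)-y|>R\Big)\le Ce^{-cR^2/(t-s)},\qquad s<t\le T .
\end{equation}
The constants depend on the data and on $\sup|\beta|$, but not on derivatives of $\Gamma$ or $\beta$. Thus \eqref{e:tail} may be proved after modifying the coefficients outside a compact set. It shows that $Y$ does not explode and, by the Borel--Cantelli lemma, that $Y$ has a limit at $T$.

For $\ell\in\R$ define
\begin{multline}\label{e:f}
f(s,y,\ell)=e^\ell\,\E\Big[\int_s^TU_1\big(t,e^{-\ell}H(s,t)D_1(t,Y(t))\big)\,dt\\
+U_2\big(e^{-\ell}H(s,T)D_2(Y(T))\big)\Big].
\end{multline}
The functions $(x\partial_x)^kU_i$ grow at most polynomially in $x$ and $1/x$. So \eqref{e:tail} gives
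\begin{equation}\label{e:growth}
|\partial_\ell^kf|\le C(k)e^{C(|y|+|\ell|)},\qquad \lim_{s\uparrow T}f(s,y,\ell)=e^\ell U_2(e^{-\ell}D_2(y)).
\end{equation}
The limit is locally uniform, and both statements are uniform in $(\Gamma,\beta)$ for a given bound on $|\beta|$. The Feynman--Kac equation for \eqref{e:f} is
\begin{equation}\label{e:pde}
\cL f+2\lambda\Gamma f_{y\ell}+\lambda f_{\ell\ell}+(r-\lambda)f_\ell-rf+e^\ell U_1(t,e^{-\ell}D_1)=0 .
\end{equation}
When the derivatives exist we write
\[
f_k=\partial_\ell^kf,\qquad \rho_k=\partial_yf_k|_{\ell=0},\qquad \rho=\rho_0,\qquad q_k=\rho_k/\rho .
\]

\begin{theorem}\label{t:fixed}
Under Condition~\ref{c:reg} there are $\Gamma,\beta$ as above such that $f$ is a $C^\infty$ solution of \eqref{e:pde} on $[0,T)\times\R^2$, $\rho>0$, and
\begin{equation}\label{e:fixed}
\Gamma=q_1,\qquad \beta=(r-\lambda)q_1+\lambda(q_2-q_1^2).
\end{equation}
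\end{theorem}

\begin{proof}
\emph{Step 1: bounds.} Suppose first that $\Gamma$ and $\beta$ have bounded derivatives of all orders. Then \eqref{e:Y} defines a smooth flow whose derivatives have all moments, and $\partial_yY>0$ \cite{Kunita}. Hence $f$ is smooth and solves \eqref{e:pde}. Differentiating \eqref{e:f} in $y$ writes $f_y$ as an integral of the terms $U_i'(e^{-\ell}HD_i)$ against the positive weights $H\,\partial_yD_i\,\partial_yY$. These weights do not depend on $\ell$, and $\partial_\ell$ acts on $U_i'$ as $-x\partial_x$. Therefore
\begin{equation}\label{e:cone}
f_y>0,\qquad \gamma_-f_y\le f_{y\ell}\le\gamma_+f_y,\qquad |\partial_yf_k|\le C_kf_y .
\end{equation}
In the reversed time $\tau=T-t$, differentiation of \eqref{e:pde} gives
\begin{multline}\label{e:rhok}
\partial_\tau\rho_k=(a\rho_k)_{yy}+(\beta\rho_k+2\lambda\Gamma\rho_{k+1})_y\\
+\lambda\rho_{k+2}+(r-\lambda)\rho_{k+1}-r\rho_k+S_k .
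\end{multline}
The $S_k$ are smooth functions determined by $U_1$, and $S_0=e^{-y}\partial_yD_1>0$.

\emph{Step 2: approximation.} We work in the variables $(\tau,y)$ and write $Q_R(P)=P+Q_R$. Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. For $\varepsilon>0$ put $Q^{ij}=Q_\varepsilon((i-1)\varepsilon^2,j\varepsilon)$ and require
\begin{equation}\label{e:scheme}
\begin{gathered}
\Gamma_k(\tau,y)=\sum_{i,j}\chi(\tau/\varepsilon^2-i)\chi(y/\varepsilon-j)\langle q_k\rangle_{Q^{ij}}\qquad(k=1,2),\\
\Gamma=\Gamma_1,\qquad \beta=(r-\lambda)\Gamma_1+\lambda(\Gamma_2-\Gamma_1^2).
\end{gathered}
\end{equation}
The averages are weighted by $\rho$. For $\tau<0$ we give $\rho_k$ its value at $\tau=0$, which is determined by $U_2$. A term with index $i$ vanishes for $\tau\le(i-1)\varepsilon^2$, and its coefficient depends only on the solution for such $\tau$. So \eqref{e:scheme} defines $\Gamma,\beta,f$ by induction on $i$. By \eqref{e:cone}, $\gamma_-\le\Gamma\le\gamma_+$, $\beta$ is bounded uniformly in $\varepsilon$, and for each $\varepsilon$ all derivatives of $\Gamma$ and $\beta$ are bounded.

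\emph{Step 3: a uniform H\"older bound for $\Gamma$.} Let $P$ range over a compact subset of $\{0<\tau\le T\}$. Constants may depend on this set, but not on $P$ or on the small number $\varepsilon$. Put
\[
b=\beta+2\lambda\Gamma q_1,\qquad g=\lambda q_2+(r-\lambda)q_1-r,\qquad q=q_1-q_*,
\]
where $q_*=(S_1/S_0)(P)$. By \eqref{e:rhok}, the system \eqref{e:sys} holds with $S=S_0$ and
\begin{align*}
E&=2\lambda\Gamma(q_2-q_1^2)\rho,\\
F&=\big(\lambda q_3+(r-\lambda)q_2-(r+g)q_1\big)\rho+S_1-q_*S_0 .
\end{align*}
Integrals of $\rho$ in $y$ are increments of $f$, and are bounded by \eqref{e:growth}. With \eqref{e:cone}, this shows that \eqref{e:bounds} holds after a cylinder $Q_{R_0}(P)$ of fixed size is rescaled to $Q_1$.

Lemma~\ref{l:doubling} does not use \eqref{e:coupling}, so it is available at every $P$. It implies that two small cylinders of comparable radii, at a parabolic distance of the order of these radii, have comparable $\rho$-mass. To see this, apply the lemma at the later of the two top times, with a radius large enough to cover both cylinders, and then at the top of each cylinder.

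Let $R\ge\varepsilon$ be small. If the support of the $(i,j)$ term in \eqref{e:scheme} meets $Q_R(P)$, then $Q^{ij}\subset Q_{3R}(P)$, and the support has mass at most $C\rho(Q^{ij})$. The $Q^{ij}$ have bounded overlap. So, for every constant $k$,
\[
\iint_{Q_R(P)}|\Gamma-k|\rho\le C\iint_{Q_{3R}(P)}|q_1-k|\rho .
\]
Since $a=\lambda\Gamma^2$ and $\lambda$ is Lipschitz, this is \eqref{e:coupling}.

By Proposition~\ref{p:holder}, the weighted mean oscillation of $q_1$ on $Q_R(P)$ is at most $CR^\alpha$ for $R\ge\varepsilon$. Hence the averages of $q_1$ over nested cylinders of radii comparable to $R$ differ by at most $CR^\alpha$. Summing over dyadic radii gives
\[
|\langle q_1\rangle_{Q_\varepsilon(P)}-\langle q_1\rangle_{Q_\varepsilon(P')}|\le C(\varepsilon+d(P,P'))^\alpha,
\]
where $d$ is the parabolic distance. By \eqref{e:scheme}, the same bound holds for $|\Gamma(P)-\Gamma(P')|$, and $\varepsilon|\Gamma_y|+\varepsilon^2|\Gamma_\tau|\le C\varepsilon^\alpha$. So $\Gamma$ is locally bounded in $C^\alpha$, uniformly in $\varepsilon$. Here and below H\"older spaces are parabolic.

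\emph{Step 4: passage to the limit.} We use two interior Schauder estimates, both valid up to the top of a cylinder \cite[Chapter IV]{Lieberman}. A bounded solution of $u_\tau=(au_y)_y+bu_y+g$, with $a\in C^\alpha$ bounded below and $b,g$ bounded, is locally bounded in $C^{1+\alpha}$. A bounded solution of $u_\tau=au_{yy}+bu_y+g$, with $a$ bounded below and $a,b,g\in C^{n+\alpha}$, is locally bounded in $C^{n+2+\alpha}$.

For fixed $\ell$, the term $2\lambda\Gamma f_{y\ell}$ in \eqref{e:pde} is a bounded multiple of $f_y$, by \eqref{e:cone}. The terms after it are locally bounded, by \eqref{e:growth}. So $f$ is locally bounded in $C^{1+\alpha}$. By \eqref{e:cone}, every $\partial_yf_k$ is then locally bounded. Differentiating \eqref{e:pde} in $\ell$ now shows that every $f_k$ is locally bounded in $C^{1+\alpha}$. These bounds are uniform in $\varepsilon$ and locally uniform in $\ell$. Along a sequence $\varepsilon\to0$, all the $f_k$ and $\partial_yf_k$ therefore converge locally uniformly.

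The limit $\rho$ is nonnegative and locally $C^\alpha$. By Proposition~\ref{p:holder}, its integral over $(y-R,y+R)$ is at least $cR^{1+\alpha/2}$ for small $R$. At a zero of $\rho$ this integral would be $O(R^{1+\alpha})$. Hence $\rho>0$. It follows that the $q_k$ converge locally uniformly. By \eqref{e:scheme}, so do $\Gamma$ and $\beta$. The limits satisfy \eqref{e:fixed}, and \eqref{e:pde} and its $\ell$-derivatives hold weakly.

\emph{Step 5: smoothness.} Return to the approximations, take $\ell=0$, and use $\xi=f(t,y,0)$ as the space variable. Locally $\xi_y=\rho$ is bounded below, uniformly along the sequence. Write $f_k(t,y,0)=\tilde f_k(t,\xi)$. The chain rule gives $\partial_\xi\tilde f_k=q_k$ and
\begin{equation}\label{e:xi}
\partial_t\tilde f_k+a\rho^2\,\partial_\xi^2\tilde f_k=\cL f_k-q_k\cL f .
\end{equation}
By \eqref{e:pde}, $\cL f_k$ is a combination, with smooth coefficients, of $1$, $\Gamma\rho_{k+1}$, $f_k$, $f_{k+1}$ and $f_{k+2}$. So the coefficient and the right side of \eqref{e:xi} are locally bounded in $C^\alpha$, and $\tilde f_k$ is locally bounded in $C^{2+\alpha}$. The change of variables is bounded in $C^{1+\alpha}$, so $q_k$ is locally bounded in $C^{1+\alpha}$ as a function of $(t,y)$. In the limit, $q_k,\Gamma,\beta\in C^{1+\alpha}$, and \eqref{e:pde} gives $f_k\in C^{2+\alpha}$ for every $\ell$.

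Suppose now that the limit functions satisfy $q_k\in C^{n+\alpha}$ and $f_k\in C^{n+1+\alpha}$ locally, for all $k$ and some $n\ge1$. Then \eqref{e:xi} gives $\tilde f_k\in C^{n+2+\alpha}$, and hence $q_k\in C^{n+1+\alpha}$. In turn \eqref{e:fixed} and \eqref{e:pde} give $f_k\in C^{n+2+\alpha}$, locally uniformly in $\ell$. By induction $f,\Gamma,\beta$ are smooth.

Finally, the limit inherits \eqref{e:growth}. It\^o's rule, localization and \eqref{e:tail} show that it is the function \eqref{e:f} associated with the limit coefficients.
\end{proof}

Next we find the wealth that finances the consumption $D_1(t,Y)$ and the bequest $D_2(Y(T))$.

\begin{proposition}\label{p:phi}
Let $\Gamma,\beta,f$ be as in Theorem~\ref{t:fixed}. There is a continuous function $\varphi$ on $[0,T]\times\R$, smooth for $t<T$, such that $\varphi(T,\cdot)=D_2$ and, for a constant $C$,
\begin{equation}\label{e:phi}
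\varphi_y=e^y\rho,\qquad C^{-1}\cX(t,e^{-y})\le\varphi(t,y)\le C\cX(t,e^{-y}).
\end{equation}
The process $X=\varphi(t,Y)$ is the wealth of the strategy $c=D_1(t,Y)$, $p=(\Gamma\varphi_y)(t,Y)\theta$.
\end{proposition}

\begin{proof}
By \eqref{e:fixed}, equation \eqref{e:rhok} with $k=0$ reads
\[
\rho_t+(a\rho)_{yy}+((2a+\beta)\rho)_y+(a+\beta-r)\rho+e^{-y}\partial_yD_1=0 .
\]
For $\psi=e^y\rho$ this becomes
\begin{equation}\label{e:psi}
\psi_t+(a\psi)_{yy}+(\beta\psi)_y-r\psi+\partial_yD_1=0 .
\end{equation}
Note that $\int\chi=1$, and let $\varphi_0(t,y)=\int\chi(z)\int_z^y\psi(t,z')\,dz'dz$. Then $\int\chi\varphi_0\,dy=0$. Integrating by parts in $z'$ and using \eqref{e:growth}, we see that $\varphi_0$ has exponential growth and extends continuously to $t=T$, with value $D_2-\int\chi D_2$. By \eqref{e:psi}, $\cL\varphi_0-r\varphi_0+D_1$ is a function $n(t)$ of time alone. It is bounded, because
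\[
n(t)=\int(-\chi'a\psi+\chi\beta\psi+\chi D_1)\,dy
\]
and $\int_{-1}^1\psi\,dy$ is bounded. Let $k$ solve $k'-rk+n=0$ with $k(T)=\int\chi D_2$, and put $\varphi=\varphi_0+k$. Then $\cL\varphi=r\varphi-D_1$ and $\varphi(T,\cdot)=D_2$.

By It\^o's rule, $X=\varphi(t,Y)$ solves \eqref{e:wealth} on $[s,T)$ with the stated $c$ and $p$. By \eqref{e:tail}, the local martingale \eqref{e:budget} has a square integrable supremum. Hence $\int_s^T|p|^2dt<\infty$, and
\[
\varphi(s,y)=\E\Big[\int_s^TH(s,t)D_1(t,Y(t))\,dt+H(s,T)D_2(Y(T))\Big].
\]
Let $Z=\sup_t(|\log H(s,t)|+|Y(t)-y|/\gamma_-)$. Since $|\partial_y\log D_i|\le1/\gamma_-$, the ratio $\varphi(s,y)/\cX(s,e^{-y})$ lies between $\E e^{-Z}\ge1/\E e^Z$ and $\E e^Z$. The last expectation is bounded uniformly in $(s,y)$, by \eqref{e:tail}.
\end{proof}

\section{Consumption and portfolio optimization}\label{s:opt}

An agent who plans at time $s$ with wealth $x$ ranks strategies by
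\[
J(s,x;c,p)=\E\Big[\int_s^TU_1(t,H(s,t)c(t))\,dt+U_2(H(s,T)X(T))\Big].
\]
The process \eqref{e:budget} is a nonnegative supermartingale. With \eqref{e:dual}, this shows that $J$ is well defined in $[-\infty,\infty)$.

\begin{problem}[Consistent optimal plans]\label{pr:opt}
Find a consistent family of strategies that maximizes $J(s,x;\cdot)$ for every $(s,x)$.
\end{problem}

\begin{problem}[Consistent equilibrium]\label{pr:eq}
Find a feedback rule, with finite expected utility $J(s,x)$, that has the following property. Let $s<T$ and $x>0$. Let $\kappa\ge0$ and $\nu$ be bounded progressively measurable processes, with $\nu$ in the range of $\sigma'$. Let $J^\eta(s,x)$ be the expected utility of using $c=\kappa X$, $p=\nu X$ on $[s,s+\eta]$ and the rule afterwards. Then
\[
\limsup_{\eta\downarrow0}\frac{J^\eta(s,x)-J(s,x)}{\eta}\le0 .
\]
\end{problem}

The second problem uses the notion of equilibrium of \cite{EP,BKM}. A feedback rule that solves Problem~\ref{pr:opt} also solves Problem~\ref{pr:eq}.

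Let $\cT$ be the set of $t\le T$ such that, with positive probability, $H(0,\cdot)$ is not constant on $[0,t]$. By continuity, $\cT$ is empty or has the form $(t_*,T]$.

\begin{theorem}\label{t:optimal}
Consider any market as in Section~\ref{s:model} and any state preference structure.
\begin{enumerate}
\item[(i)] Fix $(s,x)$ and put $z=\cY(s,x)$. The unique optimal strategy is
\[
X(t)=\frac{\cX(t,z)}{H(s,t)},\qquad c(t)=\frac{I_1(t,z)}{H(s,t)},\qquad p=X\theta,
\]
and its value is $\int_s^TU_1(t,I_1(t,z))\,dt+U_2(I_2(z))$. It is generated by a feedback rule, which may depend on $z$.
\item[(ii)] Problem~\ref{pr:opt} has a solution if and only if $I_1(t,\cdot)/I_2$ is constant for each $t\in\cT$. In particular, if $\cT=(0,T]$, it has a solution if and only if Condition~\ref{c:hom} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The verification is that of \cite{L09}, which does not use homogeneity. By \eqref{e:budget}, the rule $\hat c(t,w)=wI_1(t,z)/\cX(t,z)$, $\hat p(t,w)=w$ generates the stated processes and value. For any strategy, \eqref{e:dual} and the supermartingale property show that $J$ is at most this value. Equality forces $H(s,t)c(t)=I_1(t,z)$ and $H(s,T)X(T)=I_2(z)$. Then \eqref{e:budget} is a martingale with terminal value $x$, and this determines $X$ and $p$.

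(ii) By (i), the question is whether the displayed family satisfies \eqref{e:flow}. Fix $t$, and put $A_u=\cX(u,\cY(t,\cdot))$ and $w=\cX(t,\cY(s,x))$. As $x$ varies, $w$ takes every positive value. Identity \eqref{e:flow} becomes
\begin{equation}\label{e:scale}
A_u\big(w/H(s,t)\big)=A_u(w)/H(s,t)\quad\text{a.s.}
\end{equation}
If $t\notin\cT$, then $H(s,t)=1$ and \eqref{e:scale} holds. If $t\in\cT$ and $I_1(u,\cdot)/I_2$ is constant for each $u\ge t$, then $A_u$ is linear and \eqref{e:scale} holds again.

Conversely, assume \eqref{e:scale} and let $t\in\cT$. By continuity, almost surely \eqref{e:scale} holds with $u=T$ for all $s\le t$ and $w>0$ at once. The numbers $k>0$ such that $A_T(w/k)=A_T(w)/k$ for all $w$ form a multiplicative group. This group contains the range of $H(\cdot,t)$ almost surely, and with positive probability that range is a nondegenerate interval. So the group is $(0,\infty)$, and $A_T$ is linear. This means that $\cX(t,z)/I_2(z)$ does not depend on $z$ for $t\in\cT$. Differentiating in $t$ gives the same for $I_1(t,z)/I_2(z)$. If $\cT=(0,T]$, the property extends to $t=0$ by continuity.
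\end{proof}

Under Condition~\ref{c:reg} we have $\cT=(0,T]$, so Problem~\ref{pr:opt} has no solution unless the preferences are homogeneous. Problem~\ref{pr:eq} always has one.

\begin{theorem}\label{t:main}
Assume Condition~\ref{c:reg}, and let $T<\infty$ be arbitrary. Let $\Gamma$ and $\varphi$ be given by Theorem~\ref{t:fixed} and Proposition~\ref{p:phi}, and let $y(t,\cdot)$ be the inverse of $\varphi(t,\cdot)$. Then
\begin{equation}\label{e:rule}
\hat c(t,x)=I_1(t,e^{-y(t,x)}),\qquad \hat p(t,x)=(\Gamma\varphi_y)(t,y(t,x))
\end{equation}
is a feedback rule that solves Problem~\ref{pr:eq}. Both functions are positive and $C^\infty$ on $[0,T)\times(0,\infty)$, and $\hat c$ is strictly increasing in $x$. For a constant $K$ independent of $(t,x)$,
\begin{equation}\label{e:compare}
K^{-1}I_1(t,\cY(t,x))\le\hat c(t,x)\le KI_1(t,\cY(t,x)).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{e:phi}, $\varphi(t,\cdot)$ is an increasing diffeomorphism of $\R$ onto $(0,\infty)$. So the functions \eqref{e:rule} are positive and smooth, $\hat c$ is strictly increasing, and by Proposition~\ref{p:phi} they form a feedback rule. Since $\partial_y\log\cX(t,e^{-y})\ge1/\gamma_+$, \eqref{e:phi} also gives
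\[
|y(t,x)+\log\cY(t,x)|\le C,\qquad |y(t,x)|\le C(1+|\log x|).
\]
The first bound implies \eqref{e:compare}.

Put $V(t,x,\ell)=e^{-\ell}f(t,y(t,x),\ell)$. By \eqref{e:f}, $J(s,x)=V(s,x,0)$, which is finite. By \eqref{e:growth}, $V$ grows at most polynomially in $x$, $1/x$ and $e^{|\ell|}$. Fix $(s,x)$ and write $y=y(s,x)$. From $\varphi_y=e^y\rho$ and $\Gamma=q_1$ we get, at $(s,x,0)$,
\begin{equation}\label{e:derivs}
V_x=e^{-y},\qquad V_{xx}=-e^{-y}/\varphi_y,\qquad V_{x\ell}=(\Gamma-1)e^{-y}.
\end{equation}
Let $L(t)=-\log H(s,t)$. Under a strategy $(c,p)$, the drift of $V(t,X,L)$ is
\[
\mathcal G^{c,p}V=\mathcal G^0V-cV_x+p'\theta(V_x+V_{x\ell})+\tfrac12|p|^2V_{xx},
\]
where $\mathcal G^0V=V_t+rxV_x+(r+\lambda)V_\ell+\lambda V_{\ell\ell}$. In these variables \eqref{e:pde} says that $\mathcal G^{\hat c,\hat p\theta}V+U_1(t,e^{-\ell}\hat c)=0$. Put $\tilde U(t)=U_1(t,D_1(t,y))-e^{-y}D_1(t,y)$. Using \eqref{e:derivs} and completing the square, we find that at $(s,x,0)$, for all $c$ and $p$,
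\begin{equation}\label{e:square}
\mathcal G^{c,p}V+\tilde U(s)+e^{-y}c=-\frac{e^{-y}}{2\varphi_y}\,|p-\hat p\,\theta|^2\le0 .
\end{equation}

Now let $(c,p)=(\kappa X,\nu X)$ on $[s,s+\eta]$, as in Problem~\ref{pr:eq}. The Markov property at $s+\eta$, and \eqref{e:dual} with $z=e^{-y}$, give
\[
J^\eta(s,x)\le\E\Big[\int_s^{s+\eta}\big(\tilde U(t)+e^{-y-L(t)}c(t)\big)\,dt+V\big(s+\eta,X(s+\eta),L(s+\eta)\big)\Big].
\]
On $[s,s+\eta]$ the processes $\log X$ and $L$ have bounded drift and volatility. They have all exponential moments, and they leave a fixed neighbourhood of their starting point with probability $O(\eta^4)$. By the Cauchy--Schwarz inequality we may therefore multiply $V$ by a smooth cutoff equal to $1$ near $(s,x,0)$, at a cost $O(\eta^2)$. It\^o's rule for this truncated $V$ yields
\[
J^\eta(s,x)-J(s,x)\le\E\int_s^{s+\eta}\big(\mathcal G^{c,p}V+\tilde U(t)+e^{-y-L}c\big)\,dt+O(\eta^2).
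\]
The integrand has bounded moments. It is continuous in $(t,X,L)$, uniformly in the bounded values of $\kappa,\nu$ and in the direction of $\theta$. At $(s,x,0)$ it is nonpositive, by \eqref{e:square}. Hence the right side is at most $o(\eta)$.
\end{proof}

\begin{remark}
The equilibrium holds the same risky fund as the optimal plans, but in the amount $\hat p(t,X)$ in place of $X$. If $R_1=-xU_1''/U_1'$ denotes relative risk aversion, then \eqref{e:rule} gives
\[
\hat p=\frac{\Gamma}{R_1(t,\hat c)}\cdot\frac{\hat c}{\hat c_x},\qquad \gamma_-\le\Gamma\le\gamma_+ .
\]
The first factor compares an average of future risk aversions with the present one. The second equals $x$ when consumption is proportional to wealth. Under Conditions~\ref{c:hom} and~\ref{c:reg}, Londo\~no's rule $\hat c=I_1(t,\cY(t,x))$, $\hat p=x$ has the form \eqref{e:rule}, with $\varphi=\cX(t,e^{-y})$ and $\Gamma=R_1(t,D_1)$.
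\end{remark}

\begin{remark}
Theorem~\ref{t:main} covers all the preferences of Example~\ref{ex}. The equilibrium is obtained as a subsequential limit of the scheme \eqref{e:scheme}. We leave open its uniqueness, and its existence when $r$ or $|\theta|$ is random. The arguments of Section~\ref{s:holder} use the fact that there is a single space variable.
\end{remark}

\end{document}
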